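# Agentic Pure Exploration Without a Class-Size Bound: A $d^{\Theta(\sqrt d)}$ Budget for Gaussian Noise and Reward-Blind Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget agentic pure exploration, a judge executes one action from each list proposed by a generator and finally recommends an $\epsilon$-optimal action. The known budget is proportional to $d\log|\mathcal F|$, where $d$ is the eluder dimension of the reward class $\mathcal F$ at a scale of order $\epsilon$. We determine what remains of this guarantee when $|\mathcal F|$ is unrestricted. Let $d$ be large and bound the eluder dimension at scales $\epsilon/6$ and above, and let $1/d\le\epsilon\le1/8$. A learner that can execute any action needs only a polynomial budget. A judge that receives two candidates per round needs $d^{\Theta(\sqrt d)}$ rounds to reach error $d^{-d}$ under Gaussian noise, even when one candidate is always near-optimal. This rate is for generators that do not see rewards. For such generators, the budget is polynomial under uniform noise and $d^{\Theta(d)}$ for Bernoulli rewards. All three rates also hold at constant error when lists may be long. If the generator sees rewards and may depend on the true reward function, the Gaussian budget at error $d^{-d}$ rises to $d^{\Theta(d)}$.

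## 1 Introduction

Anonymous (2026) introduced a model of pure exploration in which the learner does not choose the available actions. A black-box generator proposes a list in each round, and a judge executes one candidate. If each list contains an $\epsilon/2$-optimal action with conditional probability at least $p$, their judge succeeds with probability $1-\delta$ after

$$
T=O\!\left(\frac{d\log(|\mathcal F|/\delta)}{p\epsilon^2}\right)\tag{1}
$$

rounds. Here $d$ is the eluder dimension at scale $\epsilon/2$. They also prove a lower bound of order $d\log(1/\delta)/(p\epsilon^2)$, and summarize both bounds as $d/(p\epsilon^2)$ up to logarithmic factors. On this reading, the generator costs a factor $1/p$ and nothing else.

For an expressive class, however, $\log|\mathcal F|$ can be much larger than $d$. A learner with direct access to the actions can avoid this factor at the cost of one more power of $d$ and a logarithm (Proposition 3.2). We ask whether a judge can do the same. It cannot, even at $p=1$, and the size of the loss depends on the noise distribution.

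The reason is as follows. The eluder dimension treats two functions as distinguished once they differ by about $\epsilon/\sqrt d$ on each of $d$ actions. A learner that can repeat an action can measure such differences. A judge that sees each action once observes only their distribution, blurred by noise. An interval of length $\epsilon$ contains about $\sqrt d$ levels at this spacing, and disjoint sets of levels can support distributions that share order $\sqrt d$ moments. Gaussian noise hides the difference between them for $d^{\Omega(\sqrt d)}$ rounds. Our upper bound shows that, when the generator does not see rewards, no function class can hide it for substantially longer.

**Contributions.** Let $d$ be large and bound the eluder dimension at all scales at least $\epsilon/6$. Take $1/d\le\epsilon\le1/8$, lists of size two and $\delta=d^{-d}$, so that $\log(1/\delta)$ is polynomial in $d$. The minimax budget $T^\star$ over finite classes of unrestricted size is given in Table 1.

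*Table 1: Minimax budget without a class-size bound.*

| Generator | Rewards | $pT^\star$ |
|---|---|---|
| Does not see rewards | Uniform noise on $[-1,1]$ | $d^{O(1)}$ |
| Does not see rewards | Standard Gaussian noise | $d^{\Theta(\sqrt d)}$ |
| Does not see rewards | Bernoulli | $d^{\Theta(d)}$ |
| Sees rewards, may depend on the truth | Standard Gaussian noise | $d^{\Theta(d)}$ |

- We prove the three superpolynomial lower bounds, even for recommendations from the full action space (Theorem 4.1). Thus $\log|\mathcal F|$ in Eq. (1) cannot be replaced by any polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$.
- We give judges that attain the rates in the table for every list size and recommend only executed actions (Theorem 3.1). The first three rows also hold at $\delta=1/4$ when the list size is unrestricted.
- We show that the upper bounds need a scale finer than $\epsilon/2$. At that scale, with Bernoulli rewards and executed-only output, no finite budget works for all classes of dimension at most 17 (Proposition 4.3).

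**Related Work.** Bounds that multiply the eluder dimension by a log-covering number originate with Russo & Van Roy (2013). Li et al. (2022) study the dimension itself. The lower bounds closest to ours, by Anonymous (2026) for judges and by Jia et al. (2024) for contextual regret, are polynomial in $d$. Our cyclic two-candidate generator is adapted from Appendix D of the former paper. Our partition lemma is a real-valued analogue of Hanneke's (2024) observation that a concept class of finite eluder dimension is finite.

Du et al. (2020) and Lattimore et al. (2020) show that misspecification in linear models can be amplified by about $\sqrt d$. Those examples are hard under direct access. Ours are exactly realizable and are easy under direct access. Hanneke & Wang (2024) and Brukhim et al. (2025) study the effect of noise on bandit learnability, also under direct access.

Several tools come from nonparametric statistics. These include the dependence of deconvolution on the smoothness of the noise (Fan, 1991), moment matching and Hermite estimators (Lepski et al., 1999; Cai & Low, 2011), and Wasserstein deconvolution through moments (Rigollet & Weed, 2019). We also use a comparison of Wasserstein and Zolotarev distances due to Rio (2009), and an entropy argument in the style of Raghavendra & Tan (2012). We prove the versions we need. The new steps are the constructions with small eluder dimension and the reduction from arbitrary classes to one-dimensional deconvolution.

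## 2 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\mathsf W_2$ for the quadratic Wasserstein distance. The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so $H^2\le\mathrm{KL}$. The law of $X+\xi$, with $X\sim\nu$ independent of $\xi$, is $\nu*\xi$. Throughout,

$$\alpha=\epsilon/6 .$$

The judge knows a finite action set $\mathcal A$, a finite class $\mathcal F\subseteq[0,1]^{\mathcal A}$ and the noise model. We suppress the target context and take the offline data to be empty. In round $t$, the generator proposes a list $A_t$ of $N$ actions. The judge executes $W_t\in A_t$ and observes $R_t$. After $T$ rounds it recommends $\widehat a_T$.

**Assumption 2.1 (Realizability).** *For some $f^\star\in\mathcal F$, the noise $R_t-f^\star(W_t)$ is mean-zero and 1-sub-Gaussian conditionally on everything preceding the reward.*

Independent standard Gaussian noise, independent uniform noise on $[-1,1]$ and Bernoulli rewards all qualify. Put $\mu^\star=\max_a f^\star(a)$. The judge succeeds if $f^\star(\widehat a_T)\ge\mu^\star-\epsilon$.

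**Assumption 2.2 (Coverage).** *Given the history, $A_t$ contains an action of mean at least $\mu^\star-\epsilon/2$ with probability at least $p>0$.*

As in the minimax formulation of Anonymous (2026, Appendix C.3), the generator is part of the instance. It is not supplied to the judge and may depend on $f^\star$. It is *reward-blind* if it depends on the history only through earlier lists and executed actions.

**Eluder dimension.** A sequence $a_1,\dots,a_k$ is *$s$-independent* if each position $i$ has a witness pair $f,g\in\mathcal F$ with

$$|f(a_i)-g(a_i)|>s,\qquad \sum_{j<i}(f(a_j)-g(a_j))^2\le s^2 .$$

Let $d_{\mathcal F}(s)$ be the maximum length of such a sequence, and put $\bar d_{\mathcal F}=\sup_{s\ge\alpha}d_{\mathcal F}(s)$. In particular, $\bar d_{\mathcal F}$ bounds the dimension in Eq. (1).

Fix a noise model and a type of generator. The minimax budget $T^\star$ is the smallest budget at which some judge succeeds with probability at least $1-\delta$ on every instance with $\bar d_{\mathcal F}\le d$. There is no restriction on $|\mathcal F|$ or $|\mathcal A|$.

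## 3 A Judge Whose Budget Does Not Depend on Class Size

### 3.1 Proposed Algorithm

**Partition of the function class.** If $d_{\mathcal F}(\alpha)\le d$, then $\mathcal F$ splits into at most $\Lambda=\lceil\sqrt d/\alpha\rceil^d$ *cells*, such that functions in one cell differ by at most $\alpha$ on every action (Lemma A.1). The judge maintains a shrinking set of active cells.

**Selection and recommendation.** Let $U(a)$ and $L(a)$ be the largest and smallest values at $a$ of functions in active cells. As in Anonymous (2026), the judge selects by $U$ and recommends by $L$. A round is *wide* if $U(W_t)-L(W_t)>3\alpha$.

**Refinement.** Wide rounds are grouped into consecutive batches $B_1,B_2,\dots$ of size $n$. A tuple $(a_1,\dots,a_k)$ *separates* two cells $Q,Q'$ if

$$\sum_{i\le k}(f(a_i)-g(a_i))^2>\alpha^2\qquad\text{for all }f\in Q,\ g\in Q'.$$

Draw one round uniformly and independently from each of $B_1,\dots,B_k$. The cells are *$k$-separated* if the resulting tuple of executed actions separates them with probability at least $1/(2d)$. Lemma A.4 supplies a test between such cells that uses $m$ random rounds from each batch. Set

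$$\ell=\lceil18\log(2d\Lambda/\delta)\rceil,\qquad n=12d^2m^2\ell .$$

> **Algorithm 1: Judge with deconvolution tests**
>
> Start with every cell active. In each round, execute $W_t\in\operatorname{argmax}_{a\in A_t}U(a)$ and store the reward without reading it.
>
> When batch $k\le d$ is complete:
>
> 1. Perform $\ell$ trials. A trial draws $m$ rounds uniformly with replacement from each of $B_1,\dots,B_k$. It is *void* if a draw repeats any earlier draw, from this or any previous trial. Otherwise, read the drawn rewards and run the test for every $k$-separated pair of active cells.
> 2. For each such pair, delete any member that did not win more than $\ell/2$ trials against the other.
>
> **Output.** An executed action with the largest final value of $L$.

If no cell remains, the judge acts arbitrarily and no later round counts as wide. For general noise and generators, Appendix A.4 replaces the batch tests by a simpler deletion rule.

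### 3.2 Main Result

**Theorem 3.1 (Budgets independent of class size).** *There is a universal constant $C$ with the following property. Let $d\ge1$, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $d_{\mathcal F}(\epsilon/6)\le d$. Under Assumptions 2.1 and 2.2, for every list size, some judge with executed-only output succeeds with probability at least $1-\delta$ whenever*

$$T\ge\left(\frac{2d}{\epsilon}\right)^{C\kappa}\frac{\log(1/\delta)}{p},$$

*where*

- *(a) $\kappa=1$ for uniform noise and a reward-blind generator;*
- *(b) $\kappa=\sqrt d$ for Gaussian noise and a reward-blind generator;*
- *(c) $\kappa=d$ for every noise model and every generator.*

These are statistical guarantees, and we make no claim of computational efficiency. For comparison, we record what the standard device of repeating queries gives.

**Proposition 3.2 (Direct access).** *Under Assumption 2.1 and $d_{\mathcal F}(\epsilon/6)\le d$, a learner that may execute any action succeeds with probability at least $1-\delta$ using $O(d^2\log(2d/\delta)/\epsilon^2)$ rewards.*

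Both proofs are in Appendix A.

## 4 Lower Bound

### 4.1 Superpolynomial Budgets

**Theorem 4.1.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\epsilon\le1/8$ and $p\in(0,1]$. In each case below there are an integer $K\le d^{d/3}$, a finite class with $\bar d_{\mathcal F}\le d$, and instances with $N=2$ and coverage $p$, on which every judge with budget $T\le K/(8p)$ has worst-case error at least $1/(4K^2)$. The judge may recommend any action in $\mathcal A$.*

- *(a) Gaussian noise and a reward-blind generator: $K\ge\min\{e^{cd},(d/\epsilon)^{c\sqrt d}\}$.*
- *(b) Bernoulli rewards and a reward-blind generator: $K\ge d^{cd}$.*
- *(c) Gaussian noise and a generator that sees rewards and depends on $f^\star$: $K\ge d^{cd}$.*

*In (a) and (b), one generator serves all $f^\star$. In these two cases there is also a construction with lists of size $K$ for which the error is at least $1/3$.*

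The proof is in Appendix B. We start from a hard class of dimension about $K$ and add small perturbations, which we call *tags*. Tags keep functions of different types far enough apart that the dimension falls below $d$. Averaged over the unknown tags, however, the rewards reveal almost nothing new. In (c), the generator discloses each tag after the reward is observed, among decoys drawn from the posterior.

The hard classes have superpolynomial $\log|\mathcal F|$, so they are consistent with Eq. (1). Their dimension is controlled only at scales of order $\epsilon$ and above. The constants are not optimized, and $d_0$ is very large. We do not know whether (c) holds with one generator common to all true functions.

### 4.2 The Minimax Budget and the Choice of Scale

**Corollary 4.2.** *Let $d$ be sufficiently large, $1/d\le\epsilon\le1/8$, $N=2$ and $\delta=d^{-d}$. Then Table 1 holds for both executed-only and full-space output. Its first three rows also hold at $\delta=1/4$ with unrestricted list size. In both settings, the second row extends to*

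$$pT^\star=(d/\epsilon)^{\Theta(\sqrt d)}\qquad\text{for }e^{-\sqrt d}\le\epsilon\le1/8 .$$

*Proof.* Combine Theorems 3.1 and 4.1. For large $d$ we have $1/(4K^2)>d^{-d}$, and $\sqrt d\log(d/\epsilon)\le2d$ in the stated range. ∎

At the scale used in Eq. (1), there need not be any finite budget.

**Proposition 4.3.** *For every $T\ge1$ and $0<\epsilon\le1/8$, there is a finite class with $d_{\mathcal F}(\epsilon/2)\le17$ on which every budget-$T$ judge with executed-only output has worst-case error at least $1/10$. The instances have Bernoulli rewards, $N=2$, $p=1/4$ and a reward-blind generator.*

The proof is in Appendix C.

## A Proof of the Main Result

### A.1 Cells and a Fixed-Budget Certificate

**Lemma A.1 (Partition).** *If $d_{\mathcal F}(\alpha)\le d$ and $d\ge1$, then $\mathcal F$ has a partition into at most $\Lambda$ cells of sup-norm diameter at most $\alpha$.*

*Proof.* Split $\mathcal F$ recursively. If two members of the current set differ by more than $\alpha$ at an action $a$, divide the set by the value at $a$, using $\lceil\sqrt d/\alpha\rceil$ intervals of length at most $\alpha/\sqrt d$.

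Suppose a set at depth $d$ still needs splitting, and consider the $d+1$ splitting actions on its branch. The pair that triggered each split differs by at most $\alpha/\sqrt d$ on each of at most $d$ earlier actions. These actions therefore form an $\alpha$-independent sequence, a contradiction. ∎

**Lemma A.2 (Certificate).** *Consider any deletion rule combined with the selection and recommendation rules of Section 3.1. Suppose there are always at most $B$ wide rounds, and the true cell is deleted with probability at most $\delta/2$. If $pT\ge\max\{2B,8\log(2/\delta)\}$, the judge succeeds with probability at least $1-\delta$.*

*Proof.* Let $S$ count the rounds whose list contains an $\epsilon/2$-optimal action. Iterated conditioning gives $\mathbb Ee^{-S}\le e^{-(1-1/e)pT}$. Hence $\mathbb P(S\le pT/2)\le e^{-pT/8}\le\delta/2$.

Suppose $S>pT/2\ge B$ and the true cell survives. Some round counted by $S$ is not wide. In that round,

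$$L(W_t)\ge U(W_t)-3\alpha\ge\mu^\star-\epsilon .$$

Later deletions only increase $L$, and $L\le f^\star$ throughout. The recommendation is therefore $\epsilon$-optimal. ∎

### A.2 One-Dimensional Deconvolution

**Lemma A.3.** *Let $\nu,\nu'$ be finitely supported distributions on $[0,1]$, each with support of diameter at most $\alpha$. Then*

$$\mathsf W_2^2(\nu,\nu')\le\frac{\alpha^2}{8d}+\Gamma\,H(\nu*\xi,\nu'*\xi),\tag{2}$$

*with $\Gamma=16$ for uniform noise and $\Gamma=(2d/\epsilon)^{O(\sqrt d)}$ for Gaussian noise.*

*Proof.* **A smooth witness.** Let $F,G$ be the distribution functions of $\nu,\nu'$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(z)=\operatorname{dist}(z,\{F\le G\})-\operatorname{dist}(z,\{F\ge G\}).$$

The function $\varphi'$ is 2-Lipschitz, is bounded by 1, and vanishes outside $[0,1]$. Thus $|\varphi|\le1$.

Let $(X,X')$ be the quantile coupling. If $X<X'$, then $F>G$ on $(X,X')$, so $\varphi'(z)\ge\min\{z-X,X'-z\}$ there. Integration gives $\varphi(X')-\varphi(X)\ge(X'-X)^2/4$. If $X'<X$, the sign of $\varphi'$ is reversed and the same inequality results. Consequently,

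$$\mathsf W_2^2(\nu,\nu')\le4\int\varphi\,d(\nu'-\nu).\tag{3}$$

Write $H$ for the Hellinger distance in Eq. (2). If $\mathbb E\psi(x+\xi)^2\le V^2$ for all $x$ in both supports, Cauchy–Schwarz gives

$$\left|\int\mathbb E\psi(x+\xi)\,d(\nu'-\nu)(x)\right|\le2VH.\tag{4}$$

**Uniform noise.** Take $\psi(y)=2\varphi'(y-1)$. For $x\in[0,1]$,

$$\mathbb E\psi(x+\xi)=\varphi(x)-\varphi(x-2)=\varphi(x).$$

Eqs. (3) and (4) with $V=2$ give $\mathsf W_2^2\le16H$.

**Gaussian noise.** Suppose first that no interval of length $3\alpha$ contains both supports. Then the means differ by more than $\alpha$. Eq. (4) with $\psi(y)=y$ and $V=\sqrt2$ gives $H\ge\alpha/3$. Hence $\mathsf W_2^2\le1\le3H/\alpha$.

Otherwise both supports lie in $I=[x_0-b,x_0+b]$, where $b=3\alpha/2$. Jackson's theorem states that a function with 2-Lipschitz derivative on $I$ is uniformly within $O(b^2/r^2)$ of a polynomial of degree at most $r$, for $r\ge2$. We can therefore choose $r=O(\sqrt d)$ and

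$$P(x)=\sum_{j\le r}p_j(x-x_0)^j\qquad\text{with}\qquad\sup_I|P-\varphi|\le\frac{\alpha^2}{64d}.$$

Since $|P|\le2$ on $I$, its Chebyshev coefficients are at most 4 in absolute value. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Thus $\sum_j|p_j|\le4(r+1)(2/\alpha)^r$.

The Hermite polynomials satisfy $\mathrm{He}_j(z+\xi)=\sum_l\binom jl z^{j-l}\mathrm{He}_l(\xi)$. For $|z|\le1$, orthogonality gives

$$\mathbb E\,\mathrm{He}_j(z+\xi)=z^j,\qquad\mathbb E\,\mathrm{He}_j(z+\xi)^2\le\sum_l\binom jl^2l!\le2^jj!.$$

Hence $\psi(y)=\sum_jp_j\mathrm{He}_j(y-x_0)$ satisfies $\mathbb E\psi(x+\xi)=P(x)$. Eq. (4) applies with $V=4(r+1)(2/\alpha)^r(2r)^{r/2}$. Together with Eq. (3), this gives $\mathsf W_2^2\le\alpha^2/(8d)+8VH$. Take $\Gamma=\max\{8V,3/\alpha\}$. ∎

### A.3 Testing Separated Cells

Separation is a joint property of $k$ actions, whereas Lemma A.3 concerns one action. The next lemma passes between the two at polynomial cost. Put

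$$\gamma=\frac{\alpha}{4\sqrt d},\qquad h=\log2+d\log(1+1/\gamma),\qquad m=\left\lceil h\left(\frac{80d^2\Gamma}{\alpha^2}\right)^2\right\rceil .$$

**Lemma A.4.** *Let $k\le d$, and let $a=(a_1,\dots,a_k)$ have independent coordinates with known distributions. Suppose $a$ separates cells $Q_0,Q_1$ with probability at least $1/(2d)$. A sample under $f$ is $(a_i,f(a_i)+\xi_i)_{i\le k}$, with independent noise satisfying Eq. (2). There is a test using $m$ independent samples that identifies the cell of every $f\in Q_0\cup Q_1$ with probability at least $3/4$.*

*Proof.* The error vectors of randomized tests form a convex subset of a finite-dimensional space. By the separating hyperplane theorem, it suffices to show that the Bayes error is at most $1/5$ for every prior on $Q_0\cup Q_1$.

Draw $f$ from such a prior, and let $\theta\in\{0,1\}$ indicate its cell. Let $D_t=(S_1,\dots,S_t)$ be the first $t$ samples. Let $(a_i,Y_i)_{i\le k}$ be one additional sample, and define

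$$Z_i=\big(\theta,\lfloor f(a_1)/\gamma\rfloor,\dots,\lfloor f(a_{i-1})/\gamma\rfloor\big),\qquad 1\le i\le k+1 .$$

**A time at which a new reward says little about $Z_i$.** Each $Z_i$ takes at most $e^h$ values. The chain rule gives

$$\sum_{t<m}I(Z_i;S_{t+1}\mid D_t,a_{<i})\le h .$$

Jointly with $(f,D_t,a_{<i})$, the $i$-th component of $S_{t+1}$ has the same law as $(a_i,Y_i)$. Also, $a_{>i}$ is independent of $(f,D_t,a_{\le i},Y_i)$. Each summand is therefore at least $I(Z_i;Y_i\mid D_t,a)$. We can thus fix $t<m$ with

$$\sum_{i\le k}I(Z_i;Y_i\mid D_t,a)\le dh/m .$$

Let $\nu_i$ be the law of $f(a_i)$ given $(D_t,a)$, and let $\nu_i^z$ be its law given also $Z_i=z$. Put $\Delta_i(z)=H(\nu_i^z*\xi,\nu_i*\xi)$. From $H^2\le\mathrm{KL}$ and Cauchy–Schwarz,

$$\mathbb E\sum_{i\le k}\Delta_i(Z_i)\le d\sqrt{h/m}.\tag{5}$$

**Coupling the cells.** Fix $D_t$ for which the posterior probabilities $w_0,w_1$ of the two cells are positive. Fix also a separating tuple $a$. For $b\in\{0,1\}$, define

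$$\Phi_b=\mathbb E\Big[\sum_{i\le k}\Delta_i(Z_i)\,\Big|\,D_t,a,\theta=b\Big].$$

Start two strings at $z=(0)$ and $z'=(1)$. At step $i$, draw $(X_i,X_i')$ from an optimal coupling of $\nu_i^z$ and $\nu_i^{z'}$. Append $\lfloor X_i/\gamma\rfloor$ to $z$ and $\lfloor X_i'/\gamma\rfloor$ to $z'$.

Each completed string has the conditional law of $Z_{k+1}$ in its own cell. It is therefore realized by some function in that cell. So there are $f_0\in Q_0$ and $f_1\in Q_1$ with $|f_0(a_i)-X_i|\le\gamma$ and $|f_1(a_i)-X_i'|\le\gamma$ for all $i$. Because $a$ separates the cells,

$$\|X-X'\|_2>\alpha-2\gamma\sqrt d=\alpha/2 .$$

Each conditional law used in the coupling comes from a single cell, so Lemma A.3 applies at every step. The triangle inequality for $H$ then gives

$$\frac{\alpha^2}{4}\le\mathbb E\|X-X'\|_2^2\le\frac{\alpha^2}{8}+\Gamma(\Phi_0+\Phi_1).$$

It follows that $w_0\Phi_0+w_1\Phi_1\ge\min\{w_0,w_1\}\,\alpha^2/(8\Gamma)$.

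**Bayes error.** The tuple $a$ is independent of $(f,D_t)$ and is separating with probability at least $1/(2d)$. Averaging and using Eq. (5), we obtain

$$\mathbb E\min\{w_0,w_1\}\le\frac{16d^2\Gamma}{\alpha^2}\sqrt{h/m}\le\frac15 .$$

The left side is the Bayes error from $t\le m$ samples. ∎

### A.4 Proof of Theorem 3.1

In a wide round, let $Q$ attain $U(W_t)$ and let $Q'$ attain $L(W_t)$. Since cells have diameter at most $\alpha$,

$$f(W_t)-g(W_t)>\alpha\qquad\text{for all }f\in Q,\ g\in Q'.\tag{6}$$

**Parts (a) and (b): the number of wide rounds.** We show that Algorithm 1 has at most $dn$ wide rounds on every run. Suppose a wide round, with action $a_{d+1}$, occurs after batch $d$. Hold the run fixed and draw one round uniformly and independently from each batch. Call their actions $a_1,\dots,a_d$.

For $k\in[d]$, the two cells associated with the round of $a_{k+1}$ both survived the deletions after batch $k$. They are therefore not $k$-separated. They also do not depend on the draws $a_1,\dots,a_k$, so this prefix separates them with probability less than $1/(2d)$.

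By a union bound, there is a draw for which none of these $d$ separations occurs. Eq. (6) then provides a witness pair at every position of $a_1,\dots,a_{d+1}$. This contradicts $d_{\mathcal F}(\alpha)\le d$.

**Parts (a) and (b): survival of the true cell.** The generator never reads rewards, and the judge reads each reward at most once. We may therefore generate each noise variable at the moment it is read.

Condition on everything preceding a trial. Couple the trial with an ideal one that uses the same draws and fresh noise for every draw. The two agree unless the trial is void. Each batch receives at most $d\ell m$ draws in total, so the probability of a void trial is at most

$$dm\cdot\frac{d\ell m}{n}=\frac1{12}.$$

By Lemma A.4, the true cell wins each trial against a given opponent with conditional probability at least $3/4-1/12=2/3$. By the Azuma–Hoeffding inequality, that comparison deletes it with probability at most $e^{-\ell/18}$. It takes part in at most $d\Lambda$ comparisons, so it is deleted with probability at most $\delta/2$.

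Apply Lemma A.2 with $B=dn=12d^3m^2\ell$. This is at most $\log(1/\delta)$ times a fixed polynomial in $d$, $1/\epsilon$ and $\Gamma$. The two values of $\Gamma$ in Lemma A.3 give (a) and (b).

**Part (c).** Replace the batch tests by the following rule. In a wide round, give the ordered pair $(Q,Q')$ the record

$$R_t-\tfrac12\big(U(W_t)+L(W_t)\big).$$

When a pair has $n_1=\lceil8\alpha^{-2}\log(4\Lambda/\delta)\rceil$ records, delete $Q'$ if their sum is positive, and delete $Q$ otherwise. There are at most $\Lambda^2n_1$ wide rounds.

A record has conditional mean above $\alpha/2$ if $f^\star\in Q$, and below $-\alpha/2$ if $f^\star\in Q'$. The pair is determined before the reward. The sub-Gaussian martingale bound therefore shows that a given pair deletes the true cell with probability at most $e^{-n_1\alpha^2/8}$. At most $2\Lambda$ ordered pairs contain the true cell. Lemma A.2 with $B=\Lambda^2n_1$ proves (c). ∎

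### A.5 Proof of Proposition 3.2

Keep the functions that are within $\alpha/(2\sqrt d)$ of every estimate made so far. Choose an action with the largest value under any remaining function. If all remaining values at this action are within $\alpha$ of each other, recommend it. Otherwise, estimate its mean to accuracy $\alpha/(2\sqrt d)$ with failure probability $\delta/d$. This takes $O(d\log(2d/\delta)/\alpha^2)$ executions. Stop if no function remains.

As in Lemma A.1, a $(d+1)$-st estimate would yield an $\alpha$-independent sequence of length $d+1$. So there are at most $d$ estimates. If all are accurate, $f^\star$ remains and the recommendation is $\alpha$-optimal. ∎

## B Proofs of the Lower Bounds

Throughout this appendix, $d$ is sufficiently large and

$$u=\lfloor d/12\rfloor,\qquad\tau=9\epsilon/\sqrt u .$$

Thus $\alpha/\tau=\sqrt u/54$. Each construction chooses integers $q$ and $K$ with

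$$2^{16}\le q\le d,\qquad 2\le K\le q^{u/64}.\tag{7}$$

In particular, $K\le d^{d/3}$.

### B.1 Spread Matrices and Tagged Classes

Consider a matrix $X$ with rows indexed by $[K]$ and at most $K$ columns. An edge $\{i,i'\}$ *agrees* in column $j$ if $X_{ij}=X_{i'j}$. Call $X$ *spread* if every forest with $u$ edges on $[K]$ has at most $u^2/8$ agreements in every set of $u$ columns.

**Lemma B.1.** *Suppose the columns of $X$ are generated in order. Given everything preceding a column, suppose its entries are independent and no entry takes any value with probability above $1/q$. Under Eq. (7), $X$ is spread with probability at least $1-K^{-u}$.*

*Proof.* Fix a forest and a set of $s$ edge–column pairs. Root each tree, and within each column expose parents before children. All $s$ pairs agree with probability at most $q^{-s}$. A union bound over forests, column sets and sets of agreements bounds the failure probability by

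$$K^{3u}\,2^{u^2}q^{-u^2/8}\le q^{(3+4-8)u^2/64}\le K^{-u}.\qquad∎$$

Applying the lemma to independent uniform entries, fix a spread matrix $\sigma\in[q]^{K\times K}$.

All our classes have the following form. There are dummy actions of mean zero under every function. Every other action has an *index* $j\in[K]$ and a sign $\pm$. For $i\in\{0,\dots,K\}$, its base value is

$$g_i(a)=\tfrac12\pm\epsilon\,(2\,\mathbb I\{i=j\}-1).$$

In a *tagged class*, each function $f$ has a *type* $i\in[K]$ and satisfies

$$f(a)=g_i(a)+\tau\,t_f(a)$$

on non-dummy actions. The *tags* $t_f(a)$ are integers, and all values $\tau t_f(a)$ lie in one interval of length $\alpha$ containing zero.

All means lie in $[0,1]$. Under type $i$, an action with $g_i(a)=\frac12+\epsilon$ is $\alpha$-optimal. Every other action is suboptimal by at least $2\epsilon-\alpha>\epsilon$.

**Lemma B.2.** *If a tagged class has $\bar d_{\mathcal F}>d$, then there are $2u$ actions with distinct indices and $2u$ pairs of functions such that:*

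1. *the pairs of types form a forest with $2u$ edges;*
2. *each pair of functions has different tags on at most $u/16$ of these actions.*

*Proof.* Take an $s$-independent sequence of length $12u$, with $s\ge\alpha$. Any two functions differ by at most $2\epsilon+\alpha$, so $s<13\epsilon/6$.

A witness pair at an action of index $j$ must have different base values there. Hence exactly one of its two types equals $j$. The pair then differs by at least $11\epsilon/6$ on every action of index $j$. Since $2\cdot11^2>13^2$, no index occurs three times. Pass to a subsequence of $6u$ actions with distinct indices.

Keep its first $2u$ actions. The witnesses of the last $4u$ actions define a graph on types with at least $4u$ non-isolated vertices. A spanning forest of this graph has at least $2u$ edges. Keep the witness pairs of $2u$ of them.

Where two functions have different tags, their values differ by at least $\min\{\tau,11\epsilon/6\}=\tau$. For a witness pair, this can occur on at most $s^2/\tau^2<u/16$ earlier actions. ∎

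### B.2 The Experiment with Uninformative Tags

In every construction, each round is independently *informative* with probability $p$. Other rounds offer only dummies. We use two kinds of informative lists.

- **Pairs.** The $j$-th informative list consists of two actions of index $j$ and opposite signs.
- **Long lists.** Each informative list consists of one positive action of each index.

Both kinds contain an $\alpha$-optimal action under every type, so coverage is $p$. Let $J$ be the number of informative rounds. If $T\le K/(8p)$, Markov's inequality gives $\mathbb P(J<K/2)\ge3/4$.

Fix the positions of the informative rounds, with $J<K/2$. A *reduced experiment* is a family of transcript laws $P_0,\dots,P_K$ whose kernels are all the same, except for rewards in informative rounds. Under $P_i$, these rewards are either always Bernoulli with mean $g_i(W_t)$, or always $g_i(W_t)+\zeta_t$. In the second case the $\zeta_t$ are i.i.d., and each is a standard Gaussian plus an independent variable whose law does not depend on $i$.

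**Lemma B.3.** *Suppose each type $i\in[K]$ carries a prior on its functions. For every fixed pattern of informative rounds with $J<K/2$, suppose the prior-averaged transcript laws are within total variation $1/(8K^2)$ of the laws $P_i$ of a reduced experiment. Then a judge with $T\le K/(8p)$ has worst-case error at least $1/(4K^2)$ for pairs, and at least $1/3$ for long lists when $K$ is large.*

*Proof.* Let $E_i$ be the event that the recommendation is not $\epsilon$-optimal for type $i$.

For pairs, $P_i$ and $P_0$ differ in at most one reward, whose mean is shifted by $2\epsilon$. For Bernoulli rewards,

$$\mathbb E_0[dP_0/dP_i]\le1+\frac{4\epsilon^2}{1/4-\epsilon^2}\le2 .$$

In the additive case, data processing bounds the same quantity by $e^{4\epsilon^2}\le2$. Cauchy–Schwarz gives $P_0(E_i)^2\le2P_i(E_i)$. Every action is bad for some type, so $\sum_{i\in[K]}P_0(E_i)\ge1$. Therefore

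$$\frac1K\sum_{i\in[K]}P_i(E_i)\ge\frac1{2K^2}.$$

The average error in the actual experiment is at least $\frac34\left(\frac1{2K^2}-\frac1{8K^2}\right)\ge\frac1{4K^2}$.

For long lists, $P_i$ and $P_0$ agree on the event that index $i$ is neither executed nor recommended. This event implies $E_i$. At most $J+1\le(K+1)/2$ indices are executed or recommended. The average error is thus at least $\frac34\left(\frac{K-1}{2K}-\frac1{8K^2}\right)\ge\frac13$. ∎

### B.3 Reward-Blind Generators: Theorem 4.1(a) and (b)

**Construction.** Take $K$ disjoint informative lists, either pairs or long lists. The generator cycles through them on informative rounds.

Let $\rho_1,\dots,\rho_q$ be distributions on the integers with disjoint finite supports, chosen below. The functions of type $i$ are all those whose tag at each action of index $j$ lies in the support of $\rho_{\sigma_{ij}}$. The prior draws these tags independently from those distributions.

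**Dimension.** If functions of types $i,i'$ have equal tags at an action of index $j$, then $\sigma_{ij}=\sigma_{i'j}$. Suppose $\bar d_{\mathcal F}>d$. Any $u$ of the actions and $u$ of the pairs from Lemma B.2 give at least $15u^2/16$ agreements in $\sigma$. This contradicts spreadness, so $\bar d_{\mathcal F}\le d$.

When $J<K/2$, no informative list is repeated. Each informative reward therefore involves a fresh tag.

**Bernoulli rewards.** Put $q=\lfloor\alpha/(2\tau)\rfloor$ and $K=\lfloor q^{u/64}\rfloor=d^{\Omega(d)}$. Let $\rho_v$ be uniform on $\{-v,v\}$ for $v\in[q]$. The tags have mean zero. After averaging over a fresh tag, the reward is exactly Bernoulli with mean $g_i(W_t)$. Lemma B.3 proves (b).

**Gaussian noise.** Put

$$q=2^{16},\qquad r=\left\lfloor\frac{\alpha}{q\tau}\right\rfloor=\Theta(\sqrt d),\qquad K=\left\lfloor\min\left\{q^{u/64},\,(\sqrt r/\alpha)^{r/4}\right\}\right\rfloor .$$

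Let $S$ be a sum of $r$ independent uniform variables on $\{0,\dots,q-1\}$, so $0\le\tau S\le\alpha$. Let $\rho_v$ be the law of $S$ given $S\equiv v\pmod q$. Write $\nu$ for the law of $\tau S$ and $\nu_v$ for its conditional law.

Let $\omega$ be a primitive $q$-th root of unity, and define the complex measures $\mu_l=q^{-1}\sum_{k=0}^{q-1}\omega^{lk}\delta_{k\tau}$. Since $S$ is uniform modulo $q$, Fourier inversion gives

$$\nu_v-\nu=\sum_{l=1}^{q-1}\omega^{-lv}\mu_l^{*r}.$$

For $1\le l<q$, the measure $\mu_l$ has total mass zero, total variation one and support in $[0,q\tau]$. Hence $\|\mu_l*\psi\|_1\le q\tau\|\psi'\|_1$ for every Schwartz function $\psi$.

The standard Gaussian density $\phi$ satisfies $\|\phi^{(r)}\|_1=\mathbb E|\mathrm{He}_r(\xi)|\le\sqrt{r!}$. Applying the previous inequality $r$ times,

$$\|(\nu_v-\nu)*\phi\|_1\le q(q\tau)^r\sqrt{r!}\le q(\alpha/\sqrt r)^r\le qK^{-4}.$$

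Replace $\nu_v$ by $\nu$ in every informative round. The result is a reduced experiment, and the total variation cost is at most $qK^{-3}\le1/(8K^2)$. Finally, $\log K=\Omega(\min\{d,\sqrt d\log(d/\epsilon)\})$. Lemma B.3 proves (a). ∎

### B.4 A Generator That Sees Rewards: Theorem 4.1(c)

**Construction.** Put

$$r=\lfloor\alpha/(3\tau)\rfloor,\qquad q=\lfloor r^{1/4}\rfloor,\qquad K=\lfloor q^{u/64}\rfloor=d^{\Omega(d)},\qquad\Sigma=\{-r,\dots,r\}.$$

The actions of index $j$ are $(j,X,\pm)$, where $X\in\Sigma^{K\times(j-1)}$ is spread. For each $i\in[K]$ and $x\in\Sigma^K$, there is a function $f_{i,x}$ of type $i$. It *matches* $(j,X,\pm)$ if row $i$ of $X$ equals $(x_1,\dots,x_{j-1})$. Its tag at this action is

$$x_j\ \text{ if it matches},\qquad r+\sigma_{ij}\ \text{ otherwise}.$$

All tags lie in $[-r,2r]$, so this is a tagged class. Matching and non-matching tags have disjoint ranges.

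**Dimension.** Suppose $\bar d_{\mathcal F}>d$, and take the actions and pairs from Lemma B.2. Call a pair *tied* at an action if both functions match it and have the same tag there.

Choose any $u$ of the pairs and any $u$ of the actions. At most $u^2/16$ combinations have different tags. At most $u^2/8$ have equal non-matching tags, because $\sigma$ is spread. Hence at least $13u^2/16$ combinations are tied.

Apply this to the $u$ actions of largest index and to each half of the $2u$ pairs. One of these actions, say $(j^*,X,\pm)$, has at least $u$ tied pairs. Now apply it to $u$ of those pairs and the $u$ actions of smallest index.

If such a pair $(f_{i,x},f_{i',x'})$ is tied at an action of index $j<j^*$, then $x_j=x'_j$. Both functions also match $(j^*,X,\pm)$, so

$$X_{ij}=x_j=x'_j=X_{i'j}.$$

This gives at least $13u^2/16$ agreements in $X$, which is spread. The contradiction shows that $\bar d_{\mathcal F}\le d$.

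**Prior and posterior.** Draw $x_1,\dots,x_K$ independently from

$$\pi(k)\propto\exp\!\left(-\tfrac12k^2(q^{-2}-\tau^2)\right),\qquad k\in\Sigma .$$

Given an observation $y=\tau x_j+\xi$, the posterior of $x_j$ is

$$\pi_y(k)\propto\exp\!\left(-\frac{(k-q^2\tau y)^2}{2q^2}\right),\qquad k\in\Sigma .$$

If $|y|\le r^{3/2}$, then $|q^2\tau y|\le r/3$. At least $2q$ points of $\Sigma$ then lie within distance $q$ of $q^2\tau y$. Therefore

$$\max_k\pi_y(k)\le\frac{\sqrt e}{2q}<\frac1q\qquad\text{for }|y|\le r^{3/2}.\tag{8}$$

**Generator.** Let the truth be $f_{i,x}$. Start with the empty matrix $X$. In the $j$-th informative round, offer $(j,X,+)$ and $(j,X,-)$.

Let $W$ and $R$ be the action and reward of this round. At the next informative round, first append a column to $X$. Its entry in row $i$ is $x_j$. Its entry in each other row $i'$ is drawn independently from $\pi_{R-g_{i'}(W)}$.

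If the enlarged matrix is not spread, or all $K$ indices have been used, offer the pair of index 1 in this and every later informative round. This defines a fixed kernel of the observed history, with coverage $p$ at all times. Until this fallback occurs, the truth matches every offered non-dummy action.

**The appended columns do not reveal the type.** Fix a pattern of informative rounds with $J<K/2$. Consider the ideal process that continues even when $X$ is not spread, and extend the judge arbitrarily to such lists.

Before the $j$-th informative reward, the history is independent of $x_j$. Averaged over the prior, that reward is $g_i(W)+\zeta$, where $\zeta=\tau x_j+\xi$ has the same law for every type. After the reward, and until the next column is shown, $x_j$ has conditional law $\pi_{R-g_i(W)}$. The whole appended column therefore has conditional law

$$\bigotimes_{i'\in[K]}\pi_{R-g_{i'}(W)},$$

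which does not depend on $i$. Using the same kernel for $i=0$, the ideal process is a reduced experiment.

**The fallback is unlikely.** For every row $i'$, we have $|R-g_{i'}(W)|\le|\xi|+1$. The probability that one of these quantities ever exceeds $r^{3/2}$ is at most $2Ke^{-(r^{3/2}-1)^2/2}$.

For the analysis only, replace the column following any such reward by an independent uniform column. By Eq. (8), the modified matrix satisfies the hypothesis of Lemma B.1. The real and ideal processes therefore differ with probability at most

$$K^{-u}+2Ke^{-(r^{3/2}-1)^2/2}\le\frac1{8K^2}.$$

The last inequality holds for large $d$, because $r^3=\Theta(d^{3/2})$ and $\log K=O(d\log d)$. Lemma B.3 proves (c). ∎

## C The Lower Bound at Scale $\epsilon/2$

*Proof of Proposition 4.3.* **Construction.** There are actions $(j,b)$ for $j\in[n]$ and $b\in\{0,1\}$. One further action has mean $\frac12+\epsilon$ under every function and is never offered. For $\theta\in\{0,1\}$, let $\mathcal F_\theta$ consist of all functions with

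$$f(j,\theta)\in\left\{\tfrac12,\ \tfrac12+\tfrac\epsilon2\right\},\qquad f(j,1-\theta)\in\left\{\tfrac12-\tfrac\epsilon8,\ \tfrac12+\tfrac{3\epsilon}8\right\}\qquad\text{for all }j .$$

Put $\mathcal F=\mathcal F_0\cup\mathcal F_1$. In each round, the generator draws $j$ uniformly and offers $(j,0)$ and $(j,1)$.

**Dimension.** Functions with the same $\theta$ differ by at most $\epsilon/2$ everywhere, so they cannot be witnesses at scale $\epsilon/2$. Functions with different $\theta$ differ by at least $\epsilon/8$ on every $(j,b)$. The unoffered action has no witness. Each position of an independent sequence thus has at most 16 predecessors, and $d_{\mathcal F}(\epsilon/2)\le17$.

**Error.** Draw $\theta$ uniformly, and then draw all values independently. Use probabilities $(\frac12,\frac12)$ on the first set and $(\frac14,\frac34)$ on the second. Both distributions have mean $\frac12+\frac\epsilon4$.

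Condition on the event that no $j$ is repeated. The rewards are then i.i.d. Bernoulli, and the transcript is independent of $\theta$. Given the transcript, every executed action has mean $\frac12-\frac\epsilon8$ with probability at least

$$\frac12\cdot\frac14\cdot\frac{1/2-\epsilon/8}{1/2+\epsilon/4}\ge\frac{31}{272}>\frac19 .$$

An action with this mean is not $\epsilon$-optimal.

Now let $n\to\infty$ with $T$ fixed. The probability of a repeated $j$ tends to zero. So does the prior probability that fewer than $n/4$ indices satisfy $f(j,\theta)=\frac12+\frac\epsilon2$, and outside this event coverage is at least $1/4$. For large $n$, every judge therefore has error at least $1/10$ on some function with coverage at least $1/4$. ∎
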